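# Optimal Kullback–Leibler Aggregation under Misspecification via Shifted Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $M$ densities and $n$ observations, aggregation asks for an estimate that is nearly as close to the data distribution, in Kullback–Leibler divergence, as the best of the densities or the best of their mixtures. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026) found the optimal high-probability rates for arbitrary densities when the model is well specified, and left the misspecified case open. We show that the same rates hold for every data distribution. Maximum likelihood with a logarithmic barrier competes with the best mixture at rate $(M+\log M\log(e/\delta))/n$, with probability $1-\delta$. A one-pass estimator competes with the best single density at rate $\log M\log(e/\delta)/n$. Combining the two gives the optimal rate for mixtures of any sparsity. All of these oracle inequalities have leading constant one, and none requires bounded density ratios.

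## 1 Introduction

Aggregation is the problem of combining a dictionary of predictors so as to compete with a reference class built from them [19]. In *model aggregation* the reference class is the dictionary itself, and in *convex aggregation* it is the convex hull. Under logarithmic loss, these problems include combining probabilistic forecasters, estimating a discrete distribution, and choosing a growth-optimal portfolio.

In expectation, model aggregation is well understood. Averaging Bayesian predictions over time gives excess risk $O(\log M/n)$ without assumptions [2, 4, 23]. High-probability guarantees are harder, and such averages can have suboptimal deviations even for bounded losses [1]. Logarithmic loss adds a further difficulty: an estimator can suffer an arbitrarily large loss on a region that the sample missed. Most high-probability results exclude this by assuming that the densities are bounded above and below.

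Compton et al. [5] removed that assumption. They determined the optimal deviation rates for both problems when the data distribution belongs to the reference class. However, the purpose of an oracle inequality is to cover the case where the reference class is wrong. For that case, they leave the optimal rates, up to universal constants, as an open question [5, Sec. 7].

### 1.1 Contributions

We answer this question for both problems.

i) For convex aggregation, we show that a single concave maximization, the likelihood plus a logarithmic barrier, attains the optimal rate for every data distribution. See Section 3.

ii) For model aggregation, we attain the optimal rate with an estimator that uses $O(nM)$ arithmetic operations. See Section 4.

iii) We combine the two into one estimator that is optimal for mixtures of $s$ dictionary elements, without knowing $s$. See Corollary 4.3.

## 2 Background

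Let $q_1,\dots,q_M$, with $M\ge2$, be probability densities with respect to a common measure. For $w$ in the simplex $\Delta_M$, put $q_w=\sum_jw_jq_j$. Let $X_1,\dots,X_n$ be i.i.d. from an arbitrary distribution $P$. We write $Pf$ for the integral of $f$ under $P$, even when $f$ depends on the sample, and $P_nf=\frac1n\sum_if(X_i)$.

We assume that $\sum_jq_j>0$ holds $P$-almost surely, since otherwise every $\mathrm{KL}(P\|q_w)$ is infinite. If $\mathrm{KL}(P\|q)$ is finite and $q/\hat p$ is bounded, then
$$\mathrm{KL}(P\|\hat p)=\mathrm{KL}(P\|q)+P\log(q/\hat p).$$
Our proofs bound the last term. Throughout, $\delta\in(0,1)$ and
$$L:=\log(e/\delta).$$
The letter $C$ denotes a universal constant that may change between occurrences. We do not optimize constants.

### 2.1 Rates in the Well-Specified Case

Call $w$ *$s$-sparse* if it has at most $s$ nonzero coordinates, and define
$$\psi(s):=\frac{s\log(eM/s)+L\log M}{n}.$$
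Model aggregation is the case $s=1$, and convex aggregation is the case $s=M$. The rate $\psi(s)$ cannot be improved even when the model is correct.

**Proposition 2.1 (Lower bound).** *There is a universal $c>0$ with the following property. Let $1\le s\le M$, $\delta\le c$ and $n\ge\max\{s,\log(1/\delta)\}$. Then there is a dictionary such that, for every deterministic estimator $\hat p$, some $P=q_w$ with $w$ $s$-sparse satisfies*
$$\mathbb P\big(\mathrm{KL}(P\|\hat p)\ge c\,\psi(s)\big)>\delta .$$

The cases $s=1$ and $s=M$ are known [5, 14], and the general case follows from the same kind of missing-mass construction. We include the argument in Appendix A.4.

### 2.2 Shifted Processes

A shifted empirical process is an empirical process from which a multiple of its first or second moment has been subtracted [11, 12, 22, 25]. The shift keeps exponential moments bounded at a constant inverse temperature, and this leads to rates of order $1/n$. We use the following standard form. Call a sequence of functions $(h_i)_{i\le n}$ *predictable* if $h_i$ depends on the sample only through $X_1,\dots,X_{i-1}$.

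**Lemma 2.2.** *Let $\nu$ be a probability distribution on a countable set. For each index $a$ in this set, let $(h^a_i)_{i\le n}$ be predictable with $|h_i^a|\le1/2$. With probability at least $1-e^{-L}$, for all $a$,*
$$\sum_iPh^a_i\le\sum_i\big(h^a_i(X_i)+h^a_i(X_i)^2\big)+\log\frac1{\nu_a}+L .$$

*Proof.* For $|h|\le1/2$ we have $e^{-h-h^2}\le1-h$ and $(1-Ph)e^{Ph}\le1$. Successive conditioning gives
$$\mathbb E\exp\sum_i\big(Ph_i^a-h_i^a(X_i)-h_i^a(X_i)^2\big)\le1.$$
Apply Markov's inequality and a union bound. ∎

## 3 Convex Aggregation with a Logarithmic Barrier

Two obstacles stand in the way of the rate $\psi(M)$. First, a global covering of the simplex has entropy of order $M\log n$, where we can afford only $M$. Second, even a well-smoothed estimate can fall below its competitor by a factor of $M$. Charging the worst loss, $\log M$, to a region of probability $M/n$ gives $M\log M/n$, which is again too large.

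A logarithmic barrier overcomes both. For $\lambda\ge1$, define
$$\hat w:=\arg\max_{w\in\Delta_M}\Big\{\sum_{i=1}^n\log q_w(X_i)+\lambda\sum_{j=1}^M\log w_j\Big\}.\tag{1}$$
This is the posterior mode under a Dirichlet prior. When the $q_j$ are point masses, it is the add-$\lambda$ estimator.

**Theorem 3.1 (Convex aggregation).** *For every $P$ and every $\lambda\ge1$, with probability at least $1-\delta$,*
$$\sup_{w\in\Delta_M}P\log\frac{q_w}{q_{\hat w}}\le\frac Cn\Big[\lambda M+L\log\Big(2+\frac{M+L}{\lambda}\Big)\Big].\tag{2}$$
*In particular, for $\lambda=\max\{1,L/M\}$, with probability at least $1-\delta$,*
$$\mathrm{KL}(P\|q_{\hat w})\le\inf_{w\in\Delta_M}\mathrm{KL}(P\|q_w)+C\,\frac{M+L\log M}{n}.$$

*Outline of the proof.* The complete proof is in Appendix A.1. The best mixture may have zero weights, so we compare $\hat w$ with the maximizer $\bar w$ of the population version of (1). Put
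$$b_j:=\frac{\bar w_jq_j}{q_{\bar w}},\qquad f_u:=\sum_ju_jb_j,\qquad \varphi_u:=\frac{1-f_u}{1+f_u},\qquad D(u):=\sum_j\Big(u_j+\frac1{u_j}-2\Big).\tag{3}$$
The functions $b_j$ are nonnegative and sum to one. For $\hat u_j:=\hat w_j/\bar w_j$ we have $f_{\hat u}=q_{\hat w}/q_{\bar w}$. Define
$$S(u):=nP\big[(1+f_u)\varphi_u^2\big]+nP_n\big[(1+1/f_u)\varphi_u^2\big]+\lambda D(u).\tag{4}$$
The optimality conditions for $\hat w$ and $\bar w$ combine into the identity
$$S(\hat u)=2n(P-P_n)\varphi_{\hat u}.\tag{5}$$
Although the loss is unbounded, the right-hand side involves only functions bounded by one.

For the first obstacle, we divide the range of $u$ into unit cubes. On each cube, $\varphi_u$ is pointwise a bi-Lipschitz image of a linear function of $u$, so the shifted Rademacher process has size $O(M)$. The term $D(u)$ pays for identifying the cube. This gives $S(\hat u)=O(M+L)$.

For the second obstacle, note that only $O(D(\hat u)/T)$ coordinates of $\hat u$ lie outside $[1/T,T]$, for $T\ge4$. Describing $\hat u$ to within a factor $T$ therefore costs only $O((M+L)\log T/T)$ nats. Consequently, the contribution of $M$ to $P(f_{\hat u}\le T^{-3})$ decays polynomially in $T$. When we integrate this tail, the term $M$ acquires no logarithmic factor. ∎

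**Remark 3.2.** The proof of (2) uses only that the $q_j$ are nonnegative. It therefore applies to conditional densities with an unknown covariate distribution. It also applies to portfolios: if $q_j(X)$ is the gross return of asset $j$, then (2) bounds the loss in growth rate, with no upper bound and no positive lower bound on returns.

## 4 Model Aggregation and Sparse Aggregation

For model aggregation, a barrier on every coordinate costs $M/n$, which is too much. Exponential weights avoid this cost, but they can give a candidate so little weight that an unseen region produces a large loss. We therefore add to each candidate a weight that decays only inversely with its observed deficit.

We treat a slightly more general problem. Let $g_k=\sum_j\theta_{k,j}q_j$, for $k=1,\dots,N$, be fixed mixtures of the dictionary. Let $\pi$ be a positive probability vector on these candidates.

**Definition 4.1.** The estimator $\hat p$ is computed in three steps.

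1. Run the Soft-Bayes update [15]. Starting from $v_{1,k}=\pi_k$, set, for $i=1,\dots,n$ and with $0/0=1$,
$$p_i=\sum_kv_{i,k}g_k,\qquad r_{i,k}=\frac{g_k}{p_i},\qquad v_{i+1,k}=v_{i,k}\,\frac{7+r_{i,k}(X_i)}8 .$$

2. Measure the deficit of each candidate. With $y_{i,k}=\min\{r_{i,k},2\}-1$, set
$$H_k=\sum_i\Big(\frac{y_{i,k}(X_i)^2}8-y_{i,k}(X_i)\Big),\qquad G_k=(H_k)_++24\log\frac1{\pi_k},\qquad\alpha_k=\frac L{L+G_k}.$$

3. For each $j\le M$, choose $k(j)$ to maximize $\alpha_k\theta_{k,j}$ over $k$, and put $\gamma_j=\alpha_{k(j)}/(24M)$. Output
$$\hat p=\Big(1-\sum_j\gamma_j\Big)\frac1n\sum_ip_i+\sum_j\gamma_j\,g_{k(j)} .$$

**Theorem 4.2 (Model aggregation).** *For every $P$ and every fixed $k$, with probability at least $1-\delta$,*
$$\mathrm{KL}(P\|\hat p)\le\mathrm{KL}(P\|g_k)+C\,\frac{\log(1/\pi_k)+L\log M}{n}.$$
*In particular, if the candidates are $q_1,\dots,q_M$ and $\pi$ is uniform, then with probability at least $1-\delta$,*
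$$\mathrm{KL}(P\|\hat p)\le\min_j\mathrm{KL}(P\|q_j)+C\,\frac{L\log M}n.$$

*Outline of the proof.* The complete proof is in Appendix A.2. Step 3 guarantees that $\hat p\ge\alpha_kg_k/(24M)$ for every $k$. The loss relative to $g_k$ can therefore be truncated at a level of order $\log M+\log(1+G_k/L)$. Lemma 2.2 charges about $L$ times this level. The regret bound of Soft-Bayes leaves a negative term $-G_k/4$, which absorbs the part of the charge that depends on $G_k$. Finally, the weights added in Step 3 are inversely proportional to the deficits, so their total cost is at most $L/n$. ∎

In Theorem 4.2, $L$ is multiplied by $\log M$ regardless of the number of candidates. This lets us aggregate over all supports, using a sparsity prior as in [17].

**Corollary 4.3 (Sparse aggregation).** *For $n\ge2$ there is an estimator $\hat p$, depending only on the dictionary, the sample and $\delta$, such that for every $P$, with probability at least $1-\delta$,*
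$$\mathrm{KL}(P\|\hat p)\le\inf_{w\in\Delta_M}\big\{\mathrm{KL}(P\|q_w)+C\,\psi(\|w\|_0)\big\},$$
*where $\|w\|_0$ is the number of nonzero coordinates of $w$.*

The proof is in Appendix A.3.

### 4.1 Comparison with the Well-Specified Bounds

By Proposition 2.1, the rates $\psi(M)$, $\psi(1)$ and $\psi(s)$ obtained above are optimal up to universal constants, in the range of parameters stated there. The first two are the well-specified rates of [5], which we now obtain without any assumption on $P$.

For a dictionary of point masses, Theorem 3.1 recovers two results of Mourtada [14], up to constants. One is the rate $\psi(M)$, and the choice $\lambda=\max\{1,L/M\}$ is his. The other concerns $\lambda=1$, for which the estimator does not depend on $\delta$. Since $L\log(M+L)\le M+L\log L$, inequality (2) then gives the rate
$$\frac{M+L\log(eL)}n$$
at every confidence level. Mourtada proved this rate for the Laplace estimator and showed that it is optimal among confidence-independent estimators. Theorem 3.1 extends it to overlapping densities and misspecified models.

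## 5 Related Work

The closest work is that of Compton et al. [5], who develop ratio covers of convex sets to obtain optimal well-specified rates. For the misspecified case they analyze simpler procedures, including maximum likelihood over a smoothed class, and do not reach those rates. Our proof also approximates weight vectors coordinate by coordinate up to multiplicative factors. It does so around the population barrier solution and at a sequence of increasingly coarse scales, and it does not use their covering theorem.

Under boundedness conditions, oracle inequalities in Kullback–Leibler divergence appear in [3, 7, 16], and Mehta [13] treats general bounded exp-concave losses. The constants in these results deteriorate as the bounds are relaxed.

Van der Hoeven, Zhivotovskiy and Cesa-Bianchi [20] obtain high-probability risk bounds from sequential predictors, using negative quadratic terms to cancel martingale fluctuations. Theorem 4.2 relies on the same principle, and adds the deficit-dependent weights of Step 3. For convex aggregation, a direct conversion of regret bounds loses a logarithm, because the minimax regret against all mixtures grows like $M\log n$ [6]. The logarithmic barrier is a standard regularizer in that sequential problem [8].

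Lemma A.2 uses shifted symmetrization and the computation of the offset complexity of a linear class, both as in Liang, Rakhlin and Sridharan [12]. Like Yang, Sun and Roy [24], we integrate the exponential moment of a shifted Rademacher process against a prior. Here the prior is on cubes of relative weights, and its cost is paid by the barrier.

## 6 Conclusion

Misspecification changes the optimal deviation rates of Kullback–Leibler aggregation by at most a universal constant. This holds for model, convex and sparse aggregation with arbitrary dictionaries.

Two questions remain. Our constants are large, and it would be useful to know the best constant in front of $M/n$ for the estimator (1). Also, the estimator of Corollary 4.3 enumerates all supports, and we do not know whether its rate can be attained efficiently.

## A Proofs

### A.1 Proof of Theorem 3.1

Let $\bar w$ maximize
$$nP\log\frac{q_w}{\sum_jq_j}+\lambda\sum_j\log w_j$$
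over $\Delta_M$. The ratio lies in $[\min_jw_j,1]$. The objective is therefore finite, differentiable and strictly concave in the relative interior, and it tends to $-\infty$ at the boundary. Hence $\bar w$ is unique and interior. The same holds for $\hat w$. We use the notation of (3) and (4), and note that the $b_j$ do not depend on the sample.

We begin with three lemmas. Below, $\sigma_1,\dots,\sigma_n$ are independent uniform signs. The first lemma is the contraction principle in the form that appears in the proof of [10, Thm. 4.12].

**Lemma A.1 (Contraction with a shift).** *Let $\mathcal Y\subset\mathbb R^n$ and $c:\mathcal Y\to\mathbb R$ be bounded. Let $\phi_i:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\phi_i(0)=0$. For $\tau>0$,*
$$\mathbb E\exp\Big(\tau\sup_{y\in\mathcal Y}\Big\{c(y)+\sum_i\sigma_i\phi_i(y_i)\Big\}\Big)\le\mathbb E\exp\Big(\tau\sup_{y\in\mathcal Y}\Big\{c(y)+\sum_i\sigma_iy_i\Big\}\Big).$$

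*Proof.* It suffices to replace one $\phi_i$ by the identity. Condition on the other signs and absorb their terms into $c$. Define $m$ and $a$ by $\sup_y\{c(y)\pm y_i\}=m\pm a$. Then $c(y)\le m-|y_i-a|$, and so $c(y)\pm\phi_i(y_i)\le m\pm\phi_i(a)$. The conditional expectation is thus at most
$$e^{\tau m}\cosh(\tau\phi_i(a))\le e^{\tau m}\cosh(\tau a).$$
The right-hand side is its value after the replacement. ∎

**Lemma A.2 (Uniform shifted inequality).** *With probability at least $1-e^{-L}$, for all $u\in[0,\infty)^M$,*
$$4n(P-P_n)\varphi_u\le n(P+P_n)\varphi_u^2+\|u\|_1+2^{13}(10M+L).$$

*Proof.* Let $\beta=2^{-13}$ and
$$Z=\sup_u\big\{4n(P-P_n)\varphi_u-n(P+P_n)\varphi_u^2-\|u\|_1\big\}.$$
This is measurable, by continuity in $u$. By Markov's inequality, it suffices to show that $\mathbb Ee^{\beta Z}\le e^{10M}$.

*Symmetrization.* By Jensen's inequality, we may replace $P$ by the empirical measure of an independent sample $X_1',\dots,X_n'$. Exchanging $X_i$ and $X_i'$ reverses the sign of the $i$th linear term and preserves the quadratic terms. We may therefore insert signs $\sigma_i$ in the linear terms. Separating the two samples and applying the Cauchy–Schwarz inequality gives
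$$\mathbb Ee^{\beta Z}\le\mathbb E\exp\Big(2\beta\sup_u\Big\{4\langle\sigma,\varphi_u\rangle-\|\varphi_u\|^2-\tfrac12\|u\|_1\Big\}\Big).$$
Here $\varphi_u$ is identified with the vector $(\varphi_u(X_i))_{i\le n}$, and $\|\cdot\|$ is the Euclidean norm. For $z\in\mathbb N_0^M$, let
$$Y_z=\sup_{u\in z+[0,1]^M}\big\{4\langle\sigma,\varphi_u\rangle-\|\varphi_u\|^2\big\}.$$
Then
$$\mathbb Ee^{\beta Z}\le\sum_ze^{-\beta\|z\|_1}\,\mathbb Ee^{2\beta Y_z}.\tag{6}$$

*One cube.* Fix $z$ and the sample. Let $u^0$ minimize $\|\varphi_u\|$ on the cube. For $u$ in the cube, $\|\varphi_{u^0}\|\le\|\varphi_u\|$ and $\|\varphi_u-\varphi_{u^0}\|\le2\|\varphi_u\|$. Hence $Y_z\le Y'+Y''$, where
$$Y'=4\langle\sigma,\varphi_{u^0}\rangle-\tfrac12\|\varphi_{u^0}\|^2,\qquad Y''=\sup_{u\in z+[0,1]^M}\Big\{4\langle\sigma,\varphi_u-\varphi_{u^0}\rangle-\tfrac18\|\varphi_u-\varphi_{u^0}\|^2\Big\}.$$
Since $\cosh t\le e^{t^2/2}$,
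$$\mathbb E_\sigma e^{4\beta Y'}\le\exp\big((128\beta^2-2\beta)\|\varphi_{u^0}\|^2\big)\le1.$$

Because $\sum_jb_j=1$, we have $f_u(X_i)\in I_i:=[f_z(X_i),f_z(X_i)+1]$ throughout the cube. On $I_i$, the map $t\mapsto(1-t)/(1+t)$ has derivative in $[-a_i,-a_i/4]$, where $a_i=2/(1+f_z(X_i))^2$. Put
$$y_i=a_i\big(f_{u^0}(X_i)-f_u(X_i)\big).$$
As $u$ varies, $y$ stays in a linear subspace of $\mathbb R^n$ of dimension at most $M$. Let $\Pi$ be the orthogonal projection onto it.

We can write $\varphi_u(X_i)-\varphi_{u^0}(X_i)=\phi_i(y_i)$, where $\phi_i$ is 1-Lipschitz, $\phi_i(0)=0$, and $|\phi_i(y_i)|\ge|y_i|/4$ on the interval of possible values of $y_i$. Extend $\phi_i$ by constants outside that interval. Then
$$Y''\le\sup_y\Big\{4\sum_i\sigma_i\phi_i(y_i)-\frac{\|y\|^2}{128}\Big\}.$$
Apply Lemma A.1, and then enlarge the supremum to the whole subspace. There, the supremum of $4\langle\sigma,y\rangle-\|y\|^2/128$ equals $512\|\Pi\sigma\|^2$. With a standard Gaussian vector $\xi$, as in [21],
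$$\mathbb E_\sigma e^{4\beta Y''}\le\mathbb Ee^{\|\Pi\sigma\|^2/4}=\mathbb Ee^{\langle\Pi\xi,\sigma\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi\xi\|^2/4}\le2^{M/2}.$$

*Summation.* By the Cauchy–Schwarz inequality, $\mathbb Ee^{2\beta Y_z}\le2^{M/4}$. Thus (6) is at most
$$2^{M/4}(1-e^{-\beta})^{-M}\le2^{M/4}(1+2^{13})^M\le e^{10M}.\qquad∎$$

**Lemma A.3 (Lower tail of the ratio).** *Let $T_m=2^{2^m}$ for $m\ge1$. With probability at least $1-e^{-L}$, for all $u\in(0,\infty)^M$ and all $m\ge1$,*
$$nP\big(f_u\le T_m^{-3}\big)\le2(L+m)+9\,(S(u)+M)\,\frac{\log T_m}{T_m}.$$

*Proof.* For $m\ge1$ and $z\in\mathbb Z^M$, define
$$A_{m,z}=\Big\{\sum_jT_m^{z_j}b_j\le T_m^{-2}\Big\},\qquad\nu_{m,z}=2^{-m}\Big(\frac{T_m-1}{T_m+1}\Big)^MT_m^{-\|z\|_1}.$$
The weights $\nu_{m,z}$ sum to one. Apply Lemma 2.2 to the functions $\frac12\mathbf 1_{A_{m,z}}$. Writing $T=T_m\ge4$, we obtain, for all $m$ and $z$,
$$nP(A_{m,z})\le\tfrac32nP_n(A_{m,z})+2(L+m)+\frac{6M}T+2\|z\|_1\log T.\tag{7}$$

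Given $u$, let $z_j$ be $\log_Tu_j$ rounded toward zero. Then $T^{-1}\le u_j/T^{z_j}\le T$, so
$$\{f_u\le T^{-3}\}\subseteq A_{m,z}\subseteq\{f_u\le T^{-1}\}.$$
On the last set,
$$(1+1/f_u)\varphi_u^2=\frac{(1-f_u)^2}{f_u(1+f_u)}\ge\frac T3.$$
Hence $nP_n(A_{m,z})\le3S(u)/T$.

If $z_j\neq0$, then $v:=\max\{u_j,1/u_j\}\ge T$. Since $(\log v)/v$ decreases on $[4,\infty)$,
$$|z_j|\log T\le\log v\le\frac{\log T}T\,v\le\frac{2\log T}T\Big(v+\frac1v-2\Big).$$
Summing over $j$ and using $D(u)\le S(u)$ gives $\|z\|_1\log T\le2S(u)(\log T)/T$. Substitute both bounds into (7) and use $\log T\ge1$. ∎

We now prove the theorem. Lemmas A.2 and A.3 hold together with probability at least $1-2e^{-L}\ge1-\delta$, and we work on that event. Write $u=\hat u$, $f=f_{\hat u}$, $\varphi=\varphi_{\hat u}$, $D=D(\hat u)$ and $S=S(\hat u)$.

*Step 1: optimality conditions.* For every $j$,
$$nP\frac{q_j}{q_{\bar w}}+\frac\lambda{\bar w_j}=n+\lambda M,\qquad nP_n\frac{q_j}{q_{\hat w}}+\frac\lambda{\hat w_j}=n+\lambda M.\tag{8}$$
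In each case the Lagrange multiplier is found by averaging over $j$ with the maximizer as weights. The first equation gives, for every $w\in\Delta_M$,
$$nP\log\frac{q_w}{q_{\bar w}}\le nP\frac{q_w}{q_{\bar w}}-n\le\lambda M.\tag{9}$$
Averaging the first equation with weights $\hat w$, and the second with weights $\bar w$, gives
$$nP(f-1)+\lambda\sum_j(u_j-1)=0,\qquad nP_n\Big(\frac1f-1\Big)+\lambda\sum_j\Big(\frac1{u_j}-1\Big)=0.\tag{10}$$
Add these two equations and substitute
$$f-1=(1+f)\varphi^2-2\varphi,\qquad\frac1f-1=\Big(1+\frac1f\Big)\varphi^2+2\varphi.$$
This proves (5).

*Step 2: the size of $S$.* We have $\|u\|_1\le D+2M$ and $n(P+P_n)\varphi^2+D\le S$. By (5) and Lemma A.2, $2S\le S+2M+2^{13}(10M+L)$. Therefore
$$S\le C(M+L).\tag{11}$$

*Step 3: the logarithmic loss.* We claim that, pointwise,
$$f-1-\log f\le65(1+f)\varphi^2+\sum_{m\ge1}3\log T_m\cdot\mathbf 1\{f\le T_m^{-3}\}.\tag{12}$$
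If $f\ge1/64$, the left side is at most $(f-1)^2/f\le65(1+f)\varphi^2$. If $f<1/64=T_1^{-3}$, the first term on the right exceeds $\log64$. The sum is then at least $\log(1/f)-\log64$, because $3\log T_m=\log T_{m+1}^3-\log T_m^3$. This proves (12).

Put $R=2+S/\lambda$. Since $f\ge\min_ju_j\ge1/(2+D)\ge1/R$, only indices with $T_m^3\le R$ contribute to (12). Each such index satisfies $m\le\log R$, and the sum of $3\log T_m$ over them is at most $2\log R$. Also, $\sum_m(\log T_m)^2/T_m<\infty$. Integrating (12) and applying Lemma A.3 gives
$$nP(f-1-\log f)\le C(S+M)+4(L+\log R)\log R.\tag{13}$$

By (10), $nP(1-f)=\lambda\sum_j(u_j-1)\le S+\lambda M$. Combine this with (9), (13) and $(\log R)^2\le R\le2+S$. For every $w\in\Delta_M$,
$$nP\log\frac{q_w}{q_{\hat w}}\le2\lambda M+C(S+M)+4L\log\Big(2+\frac S\lambda\Big).$$
Now (11) gives (2). For $\lambda=\max\{1,L/M\}$ we have $\lambda M\le M+L$ and $(M+L)/\lambda\le2M$, which gives the second claim. ∎

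### A.2 Proof of Theorem 4.2

For $B>0$, let $\ell_B(r)$ be $\log r$ clipped to $[-B,B]$, with $\ell_B(0)=-B$. We need one scalar inequality.

**Lemma A.4.** *Let $B\ge4$, $\tau\in[0,1/4]$, $r\ge0$ and $y=\min\{r,2\}-1$. Then*
$$\ell_B(r)+\frac{\ell_B(r)^2}{6B}\le8(1-\tau)\log\frac{7+r}8+\tau\Big(y-\frac{y^2}8\Big).$$

*Proof.* Suppose $r\le2$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, the right side is at least $y-y^2/8$.

For the left side, $\log(1+y)\le y-y^2/4$ on $(-1,1]$ and $y-y^2/4\ge-B$. Hence $\ell_B(r)\le y-y^2/4$. The map $t\mapsto t+t^2/(6B)$ increases on $[-B,\infty)$, and $|y-y^2/4|\le5|y|/4$. The left side is therefore at most
$$y-\frac{y^2}4+\frac{25y^2}{384}\le y-\frac{y^2}8.$$

For $r\ge2$, the left side is continuous and piecewise differentiable, with derivative at most $4/(3r)$. The right side has derivative at least $6/(7+r)\ge4/(3r)$. So the inequality extends from $r=2$ to all larger $r$. ∎

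Fix $k$. We may assume that $\mathrm{KL}(P\|g_k)<\infty$. Each $v_i$ is a positive probability vector, so $p_i>0$ holds $P$-almost surely, and
$$\sum_i\log\frac{7+r_{i,k}(X_i)}8=\log\frac{v_{n+1,k}}{\pi_k}\le\log\frac1{\pi_k}.\tag{14}$$
For every candidate $l$, the functions $r_{i,l}$ and $y_{i,l}$ are predictable.

*Step 1: truncation.* Let $\Gamma=\sum_j\gamma_j\le1/24$ and $\hat p_i=(1-\Gamma)p_i+\sum_j\gamma_jg_{k(j)}$, so that $\hat p=\frac1n\sum_i\hat p_i$. By the choice of $k(j)$,
$$\hat p_i\ge\frac1{24M}\sum_j\alpha_{k(j)}\theta_{k(j),j}\,q_j\ge\frac{\alpha_k}{24M}\,g_k.\tag{15}$$

Put $c_{i,l}=y_{i,l}^2/24-y_{i,l}$ and $\kappa_i=\sum_j\gamma_jc_{i,k(j)}$, and note that $\kappa_i\ge-1$. We have $\hat p_i/p_i\ge1+t$, where $t=\sum_j\gamma_jy_{i,k(j)}$ satisfies $|t|\le1/24$. By the Cauchy–Schwarz inequality,
$$\log\frac{p_i}{\hat p_i}\le-t+t^2\le\kappa_i.\tag{16}$$

Define
$$B_0=\log(24eM)\ge4,\qquad z=\log\frac1{\alpha_k},\qquad m=1+\Big\lceil\frac z{B_0}\Big\rceil,\qquad B=mB_0.$$
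By (15), $\log(g_k/\hat p_i)\le B_0+z-1\le B+\kappa_i$. By (16), the same quantity is at most $\log r_{i,k}+\kappa_i$. It is therefore at most $\ell_B(r_{i,k})+\kappa_i$. Concavity of the logarithm gives
$$nP\log\frac{g_k}{\hat p}\le\sum_iP\ell_B(r_{i,k})+\sum_iP\kappa_i.\tag{17}$$

*Step 2: the cost of the added weights.* Apply Lemma 2.2 to the functions $c_{i,l}/24$, with prior $\pi$ on $l$. Since $c_{i,l}^2\le2y_{i,l}^2$, we have $c_{i,l}+c_{i,l}^2/24\le y_{i,l}^2/8-y_{i,l}$. So, with probability at least $1-e^{-L}$, for all $l$,
$$\sum_iPc_{i,l}\le H_l+24\log\frac1{\pi_l}+24L\le24(G_l+L)=\frac{24L}{\alpha_l}.$$
On this event,
$$\sum_iP\kappa_i\le\sum_j\gamma_j\,\frac{24L}{\alpha_{k(j)}}=L.\tag{18}$$

*Step 3: the truncated loss.* Apply Lemma 2.2 to the functions $\ell_{aB_0}(r_{i,k})/(6aB_0)$, for $a=1,2,\dots$, with prior $2^{-a}$. With probability at least $1-e^{-L}$ the conclusion holds for every $a$, and in particular for the random index $m$:
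$$\sum_iP\ell_B(r_{i,k})\le\sum_i\Big(\ell_B+\frac{\ell_B^2}{6B}\Big)\big(r_{i,k}(X_i)\big)+6B(L+m).$$

Use Lemma A.4 with $\tau=1/4$ if $H_k>0$, and with $\tau=0$ otherwise. By (14), the sum on the right is at most
$$8\log\frac1{\pi_k}-\frac{(H_k)_+}4=14\log\frac1{\pi_k}-\frac{G_k}4=14\log\frac1{\pi_k}-\frac{L(e^z-1)}4.$$
Since $L\ge1$, $1\le m\le2+z/B_0$ and $B_0\ge4$, the remaining term satisfies
$$6B(L+m)\le12Lm^2B_0\le96LB_0+6Lz^2.$$
The function $6z^2-(e^z-1)/4$ is bounded above on $[0,\infty)$. Hence
$$\sum_iP\ell_B(r_{i,k})\le14\log\frac1{\pi_k}+CL\log M.\tag{19}$$

Inequalities (17), (18) and (19) hold together with probability at least $1-2e^{-L}\ge1-\delta$. This proves the first claim. For the second, take $k$ to be a minimizer of $\mathrm{KL}(P\|q_k)$, which does not depend on the sample. ∎

### A.3 Proof of Corollary 4.3

Split the sample into two parts, each of size at least $n/3$. Use confidence level $\delta/2$ in each part, and put $L'=\log(2e/\delta)\le2L$.

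For every nonempty $J\subseteq\{1,\dots,M\}$, let $g_J$ be the mixture with weights (1), computed from the first part with dictionary $(q_j)_{j\in J}$ and $\lambda=\max\{1,L'/|J|\}$. If all these densities vanish at some observation, let $g_J$ be their uniform mixture. On the second part, apply Definition 4.1 to the candidates $g_J$, with
$$\pi_J\propto2^{-|J|}\binom M{|J|}^{-1}.$$
These weights sum to less than one before normalization, so $\log(1/\pi_J)\le|J|\log(2eM/|J|)$.

Fix $J$, and let $K_J$ be the infimum of $\mathrm{KL}(P\|q_w)$ over $w$ supported in $J$. By Theorem 3.1, with probability at least $1-\delta/2$,
$$\mathrm{KL}(P\|g_J)\le K_J+C\psi(|J|).$$
This is trivial if $|J|=1$ or $K_J=\infty$. Now apply Theorem 4.2 conditionally on the first part. With probability at least $1-\delta$,
$$\mathrm{KL}(P\|\hat p)\le K_J+C\psi(|J|).$$
Choose $J$ to minimize the right-hand side, which is deterministic. ∎

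### A.4 Proof of Proposition 2.1

It suffices to obtain each of the two terms of $\psi(s)$ separately, and then use the dictionary for the larger one.

On $\{0,1,\dots,M\}$, let $q_j$ put mass $1-\epsilon$ on $0$ and mass $\epsilon$ on $j$. For $J\subseteq\{1,\dots,M\}$, let $P_J$ be the uniform mixture of $(q_j)_{j\in J}$. Let $\tilde p$ be $\hat p$ conditioned on $\{1,\dots,M\}$, defined arbitrarily if that set has no mass. The chain rule gives
$$\mathrm{KL}(P_J\|\hat p)\ge\epsilon\,\mathrm{KL}(\mathrm{Unif}(J)\|\tilde p).\tag{20}$$

*The term $L\log M/n$.* Take $\epsilon=\log(1/\delta)/(2n)\le1/2$. Under each $q_j$, the sample consists only of zeros with probability $(1-\epsilon)^n>e^{-2n\epsilon}=\delta$. On that sample, some $j$ has $\tilde p(j)\le1/M$. For $P=q_j$, inequality (20) gives a loss of at least $\epsilon\log M$. This also settles the case $s=1$.

*The term $s\log(eM/s)/n$, for $s\le M/32$.* Take $\epsilon=s/(8n)$, and draw $J$ uniformly among sets of size $s$. Let $U$ be the set of elements of $J$ that do not appear in the sample. The expected number of nonzero observations is $s/8$, so $|U|\ge s/2$ with probability at least $3/4$.

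Given the sample, $U$ is a uniformly random subset of the unseen indices, of known size. Each unseen index belongs to it with probability at most $s/M$. Hence $\mathbb E\,\tilde p(U)\le s/M$, and $\tilde p(U)\le4s/M$ with probability at least $3/4$.

When both events occur, (20) and the data-processing inequality give
$$\mathrm{KL}(P_J\|\hat p)\ge\epsilon\Big(\frac12\log\frac M{4s}-\log2\Big)=\frac s{16n}\log\frac M{16s}.$$
For some fixed $J$, this bound therefore holds with probability at least $1/2$.

*The term $s\log(eM/s)/n$, for $s>M/32$ and $s\ge2$.* Here the term is of order $s/n$. Take a dictionary of point masses, so that the $s$-sparse mixtures include all distributions on $s$ fixed points. For $n\ge s$, every estimator of such a distribution has, in the worst case, total variation error at least $c'\sqrt{s/n}$ with probability at least $c'$, for a universal $c'>0$. This is the classical consequence of Assouad's lemma [9, 18]. Pinsker's inequality completes the proof. ∎
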